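\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.25in]{geometry}
\usepackage[colorlinks,citecolor=purple,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}

\title{Semidefinite Discretization of a Smooth Non-Convex Lower Level:\\ The Exponent $m/4$ in the Number of Variables Is Asymptotically Optimal}
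\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang, Tsaknakis, Khanduri and Hong convexify the $m$-dimensional non-convex lower level of a bilevel problem by lifting it to a simplex over sample points. Their bound for accuracy $\epsilon$ uses $O(\epsilon^{-m})$ variables. We study how far this number can be reduced when the simplex is replaced by an arbitrary linear or semidefinite feasible set, with blocks of any order. For objectives with four bounded derivatives on a cube, we construct a semidefinite lift with $O(\epsilon^{-m/4})$ scalar variables. Our main result shows that the coefficient $1/4$ cannot be improved. For every sufficiently large fixed $m$, there is a single polynomial objective, quartic in the lower-level variable, for which every such lift has $\Omega(\epsilon^{-\kappa})$ scalar variables, where $\kappa=m/4-O(m^{8/9})$. The same two bounds hold for semidefinite approximations of the degree-four moment body of the cube, which by Scheiderer's theorem has no exact semidefinite representation.
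\end{abstract}

\section{Introduction}
An optimistic bilevel problem couples an upper-level (UL) objective $f$ with a lower-level (LL) objective $g$:
\begin{equation}\label{eq:BLO}\tag{BLO}
\min_{\x\in\cX,\ \y\in\cY} f(\x,\y)\quad\text{s.t.}\quad g(\x,\y)\le V(\x):=\min_{\y'\in\cY}g(\x,\y').
\end{equation}
If $g$ is non-convex in $\y\in\R^m$, each evaluation of the value function $V$ is a global optimization problem. Jiang, Tsaknakis, Khanduri and Hong \cite{JTKH} choose points $\y^{(1)},\dots,\y^{(k)}$ that cover $\cY$, and replace $\y$ by a vector $\p$ in the unit simplex $\Delta$. Their surrogate for $V$ is
\begin{equation}\label{eq:simplex}
\min_{\p\in\Delta}\ \sum_{i=1}^k p_i\,g(\x,\y^{(i)}),
\end{equation}
with a small quadratic regularizer added for differentiability. They bound its discretization error by $O(k^{-1/m})$ \cite[Proposition 2.1]{JTKH}. Accordingly, their equivalence theorem takes $k$ of order $\epsilon^{-m}$, and their algorithm updates all $k$ variables at every step.

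Three features make \eqref{eq:simplex} useful. The feasible set is convex and does not depend on $\x$. The objective is linear in $\p$. Every LL decision $\y$ has a feasible representative of nearly the same cost. We call a linear or semidefinite program with these features a \emph{lift} (Definition \ref{def:lift}), and we ask how many variables a lift needs in order to reach accuracy $\epsilon$.

\subsection{Motivating Examples}
\noindent{\bf Interpolation.} On a cube, $\y$ can be represented by its multilinear interpolation weights on a grid. If $g$ has a Lipschitz gradient, the error is quadratic in the mesh size, so $O(\epsilon^{-m/2})$ points suffice in \eqref{eq:simplex}. Higher-order interpolation uses negative weights and leaves the simplex. One may hope that a richer feasible set would turn each further derivative into a smaller exponent.

\medskip
\noindent{\bf Polynomial Lower Levels.} If $g$ is quartic in $\y$, then $g(\x,\cdot)$ is described by $\binom{m+4}{4}$ numbers, whatever the accuracy. Every moment relaxation \cite{Lasserre} of this LL problem is a lift. Moreover, lifts can be far smaller than grids: the Euclidean ball has polyhedral lifts of size $O(m\log(1/\epsilon))$ \cite{BTN}. One may therefore hope that the curse of dimensionality disappears for quartics.

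\medskip
We show that both hopes fail for large $m$. Four derivatives give the exponent $m/4$, and even for quartics no further gain is possible at leading order.

\subsection{Related Work}
Value-function penalties \cite{ShenChen} and Gibbs sampling \cite{Masiha} handle non-convex lower levels under Polyak--{\L}ojasiewicz-type conditions. The discretization of \cite{JTKH} uses low dimension instead. Lower bounds on the number of function queries do not answer our question, since a quartic is determined by a fixed number of its values.

Our model is the standard one for extended formulations \cite{Yannakakis,GPT,LRS}. The semidefinite lower bounds of Lee, Raghavendra and Steurer \cite{LRS}, and their recent exponential strengthenings \cite{KothariLin,BoundedInd}, concern combinatorial problems of growing dimension. In a fixed dimension those problems have exact lifts. The closest earlier result is due to Scheiderer \cite{Scheiderer}: minimization of general quartics over a full-dimensional set in three or more variables has no exact semidefinite formulation. That theorem gives no rate of approximation, and we know of no published result that identifies the exponent. The last step of our lower bound is a quantitative form of his obstruction, in the Taylor-expansion version of Fawzi \cite{Fawzi}.

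The lower bound borrows three further tools. These are the smoothness of random projections \cite{PeresSchlag}, a change of density in the manner of Lewis \cite{Lewis} (see \cite{BDP} for rescalings of semidefinite factorizations), and the weighted Hilbert--Schmidt estimate used for randomness extraction against quantum storage \cite{Renner,KT}. We also split a positive semidefinite function into a smooth square and a small positive remainder. A splitting of this kind on the Boolean cube appears in \cite{BoundedInd}.

For the upper bound, attaching moments to the cells of a grid is a known device \cite{Bauermeister}. The fourth-order accuracy reflects the sum-of-squares theorem of Fefferman and Phong \cite{FP}; see also \cite{CartisZhu}. The moment-matching statement that we need, Lemma \ref{lem:moments}, appears in Zhao and Gan \cite[Section 10]{ZhaoGan}. We include a proof for completeness.

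\subsection{Contributions}
Throughout, $\cY=[-1,1]^m$, the dimension $m$ is fixed as $\epsilon\to0$, and size means the number of scalar variables.
\begin{enumerate}[leftmargin=*]
\item For objectives with four bounded derivatives in $\y$, we give a lift of size $O(\epsilon^{-m/4})$. It reproduces the penalized bilevel objective without any convexity assumption on the LL solution set (Theorem \ref{thm:upper}).
\item For all sufficiently large $m$, we construct one polynomial $g$, quartic in $\y$, whose lifts all have size $\Omega(\epsilon^{-m/4+O(m^{8/9})})$ (Theorem \ref{thm:lower}). The lift may be tailored to $g$ and $\epsilon$, and its blocks may have any order. This is the main result.
\item We deduce that the optimal exponent for semidefinite approximation of the degree-four moment body of the cube is $(1/4+o(1))m$ as $m\to\infty$ (Corollary \ref{cor:body}).
\end{enumerate}

\section{Bilevel Lifting Approach}\label{sec:upper}
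We write $\mathbb S^k_+$ for the cone of real positive semidefinite matrices of order $k$, and $\langle A,B\rangle=\tr(AB)$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $m$ and may change from line to line.

\begin{definition}\label{def:lift}
An \emph{$\epsilon$-lift} of the LL problem consists of a set $\cP=\mathcal K\cap\mathcal L$, where $\mathcal K=\prod_j\mathbb S^{k_j}_+$ and $\mathcal L$ is an affine subspace, together with an affine function $c_\x$ for each $\x\in\cX$ and a point $\p(\y)\in\cP$ for each $\y\in\cY$. For all $\x$ and $\y$ we require:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $|c_\x(\p(\y))-g(\x,\y)|\le\epsilon$;
\item $\widehat V(\x):=\inf_{\p\in\cP}c_\x(\p)\ge V(\x)-\epsilon$.
\end{enumerate}
The \emph{size} of the lift is its number of scalar variables, $N=\sum_j k_j(k_j+1)/2$.
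\end{definition}

The two conditions imply $|\widehat V-V|\le\epsilon$. Condition (a) lets $\p$ stand in for $\y$ in \eqref{eq:BLO}, and it excludes the circular choice $c_\x\equiv V(\x)$. No regularity of $\x\mapsto c_\x$ or $\y\mapsto\p(\y)$ is assumed. Linear programs are the case $k_j=1$, and \eqref{eq:simplex} has size $k$.

Let $\mathcal F_L$ be the set of $\varphi\in C^4(\cY)$ whose partial derivatives of orders one to four are bounded by $L$. The results of this section use the following assumption.

\begin{assumption}\label{ass:smooth}
$\cY=[-1,1]^m$, and $g(\x,\cdot)\in\mathcal F_L$ for every $\x\in\cX$.
\end{assumption}

\subsection{A Fourth-Order Lift and Its Properties}
We remove the boundary of $\cY$ by writing $\y=\cos\theta$ coordinatewise. Given $\delta\in(0,1]$, choose $k\le C\delta^{-m}$ points $\theta^{(i)}$ that cover $[0,\pi]^m$ with radius $\delta$. Each weight $p_i$ in \eqref{eq:simplex} is replaced by a linear functional $\ell_i$ on the polynomials of degree at most four in $v\in\R^m$. Let $\cP_\delta$ be the set of $\p=(\ell_1,\dots,\ell_k)$ that satisfy
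\[
\ell_i(q^2)\ge0\ \text{ whenever }\deg q\le2,\qquad \ell_i(\|v\|^4)\le\ell_i(1),\qquad \sum_{i=1}^k\ell_i(1)=1 .
\]
This uses one semidefinite block of order $\binom{m+2}{2}$ and one slack variable per point, so the size is at most $C\delta^{-m}$. Let $T_i\varphi$ be the cubic Taylor polynomial at $0$ of $v\mapsto\varphi(\cos(\theta^{(i)}+\delta v))$, and put
\[
c[\varphi](\p)=\sum_{i=1}^k\ell_i(T_i\varphi).
\]

\begin{proposition}\label{pro:lift}
The set $\cP_\delta$ has the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For each $\y\in\cY$ there is $\p(\y)\in\cP_\delta$ with $|c[\varphi](\p(\y))-\varphi(\y)|\le CL\delta^4$ for all $\varphi\in\mathcal F_L$.
\item For each $\p\in\cP_\delta$ there is a random point $Y_\p\in\cY$ with $|c[\varphi](\p)-\E\varphi(Y_\p)|\le CL\delta^4$ for all $\varphi\in\mathcal F_L$.
\end{enumerate}
\end{proposition}
\begin{proof}Deferred to Appendix \ref{app:upper}.\end{proof}

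A functional $\ell_i$ need not come from a measure. Its moments up to order three always do, however, and the measure can be chosen with a bounded fourth moment. This is enough to control the Taylor remainder.

\subsection{Lifted Bilevel Problem Reformulation}
Take $c_\x=c[g(\x,\cdot)]$. For a penalty parameter $\gamma>0$, define the true and the lifted penalty objectives by
\begin{align*}
F_\gamma(\x,\y)&=f(\x,\y)+\gamma\big(g(\x,\y)-V(\x)\big),\\
\widehat F_\gamma(\x,\p)&=c[f(\x,\cdot)](\p)+\gamma\big(c_\x(\p)-\widehat V(\x)\big).
\end{align*}

\begin{theorem}\label{thm:upper}
Under Assumption \ref{ass:smooth}, for $0<\epsilon\le L$ and a suitable $\delta$, the set $\cP_\delta$ gives an $\epsilon$-lift of size at most $C(L/\epsilon)^{m/4}$. If also $f(\x,\cdot)\in\mathcal F_L$ for every $\x$, then for all $\x,\y,\p$,
\[
|\widehat F_\gamma(\x,\p(\y))-F_\gamma(\x,\y)|\le(1+2\gamma)\epsilon,\qquad
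|\widehat F_\gamma(\x,\p)-\E F_\gamma(\x,Y_\p)|\le(1+2\gamma)\epsilon .
\]
\end{theorem}
\begin{proof}Deferred to Appendix \ref{app:upper}.\end{proof}

Approximate global minimizers of the two penalty problems therefore transfer in both directions. Here $f$ is lifted together with $g$, whereas \cite{JTKH} evaluates $f$ at a barycenter. This is why the convexity and error-bound conditions of \cite[Assumption 3.1]{JTKH} are not needed for this comparison.

\section{A Lower Bound for All Semidefinite Lifts}\label{sec:lower}
Fix an integer $J\ge18$, and set
\begin{equation}\label{eq:params}
\nu=4J+5,\qquad n=2(\nu+\nu^2+\nu^4).
\end{equation}
From here on, constants may also depend on $J$.

\begin{theorem}\label{thm:lower}
Let $m>6n+10$ and $\cY=[-1,1]^m$. There are a box $\cX$ and a polynomial $g(\x,\y)$ of degree four in $\y$ such that, for every $\epsilon\in(0,1]$, every $\epsilon$-lift has size
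\[
N\ge c\,\epsilon^{-\kappa},\qquad\text{where}\quad\frac1\kappa=\frac{4}{m-6n-10}+\frac{288}{nJ}.
\]
For all sufficiently large $m$, the choice $J=\lfloor m^{2/9}\rfloor$ is admissible and gives $\kappa=m/4-O(m^{8/9})$.
\end{theorem}
\begin{proof}Deferred to Appendix \ref{app:lower}.\end{proof}

Together with any polynomial $f$, this instance satisfies the standing hypotheses \cite[Assumption 2.1]{JTKH}, under which the error bound for \eqref{eq:simplex} is proved. We do not claim that it satisfies the additional Assumption 3.1 of that paper. Our constants are not optimized, and the theorem requires $m>4\cdot10^8$. It determines how the exponent grows with $m$, but not its value in small dimensions.

The proof has three parts: a special quartic, a lower bound for factorizations with one smooth factor, and a reduction that produces such a factorization from any lift.

\subsection{The Hard Instance}
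We start from the form of Choi and Lam \cite{ChoiLam},
\[
P_0(\zeta)=\zeta_1^2\zeta_2^2+\zeta_2^2\zeta_3^2+\zeta_3^2\zeta_1^2+\zeta_4^4-4\zeta_1\zeta_2\zeta_3\zeta_4 ,
\]
which is nonnegative on $\R^4$ and is not a sum of squares of polynomials. We embed it in a larger quartic in such a way that its argument becomes a bilinear function of two separate groups of variables.

\begin{lemma}\label{lem:quartic}
There are a nonnegative polynomial $P$ of degree four on $\R^n$ and a smooth map
\[
Z:[-1,1]^4\times[-1,1]^{4\times J}\times[-1,1]^J\to[-1,1]^n,\qquad Z(a,S,t)=\big(Z_1(a,S),Z_2(t)\big),
\]
such that $P(Z(a,S,t))=P_0\big(a+St/(2J)\big)$.
\end{lemma}
\begin{proof}Deferred to Appendix \ref{app:lower}.\end{proof}

Put $d=m-3n$ and write $\y=(w,u)\in[-1,1]^d\times[-1,1]^{3n}$. The UL variable is $\x=(U,\Theta,\rho)$, and $\cX$ is the box given by
\[
U\in\big[-\tfrac1{2d},\tfrac1{2d}\big]^{3n\times d},\qquad
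\Theta\in\cT:=\big[-\tfrac1{2n},\tfrac1{2n}\big]^{n\times2n},\qquad \rho\in[0,1].
\]
The LL objective is
\begin{equation}\label{eq:hard}\tag{HARD}
g(\x,\y)=\rho^4P\Big(\rho^{-1}\,[-\Theta\ \ I_n]\,(u-Uw)\Big).
\end{equation}
Since $P$ has degree four, this expression is a nonnegative polynomial in $(\x,\y)$. It vanishes at $w=0$, $u=(0,\rho Z(0,0,0))$, so $V\equiv0$. The difficulty for a lift is to certify this value while also representing every $\y$.

\subsection{Factorizations with One Smooth Factor}
Let $\cQ=[-3,3]^{3n}$, and write its points as $b=(\omega,v)\in\R^{2n}\times\R^n$. Fix a smooth probability density $\chi$ with compact support in $(-1,1)^{2n}$. Our Fourier convention is $\widehat q(\xi)=\int e^{-i\xi^\top z}\,dq(z)$.

\begin{lemma}\label{lem:fourier}
Let $A:\cT\to\mathbb S^K_+$ be measurable with $\tr A\le1$. Let $R$ be a continuous map from $\cQ$ to the symmetric $K\times K$ matrices with $\|R\|\le1$. For $\Theta$ uniform on $\cT$ and an independent $\omega\sim\chi$, define
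\begin{equation}\label{eq:Phi}
\Phi(z)=\E\,\big\langle A(\Theta),R(\omega,\Theta\omega+z)\big\rangle,\qquad z\in[-2,2]^n .
\end{equation}
Then every finite complex measure $q$ on $[-1,1]^n$ satisfies
\[
\Big|\int\Phi\,dq\Big|\le CK^{1/n}\|\widehat q\|_\infty ,
\]
where $C$ depends only on $n$.
\end{lemma}
\begin{proof}Deferred to Appendix \ref{app:lower}.\end{proof}

\begin{proposition}\label{pro:local}
Let $A:\cT\to\mathbb S^K_+$ be measurable and let $B:\cQ\to\mathbb S^K_+$ be of class $C^3$. Suppose that $\tr A\le L_0$, that all partial derivatives of $B$ of orders zero to three have operator norm at most $L_0$, and that
\begin{equation}\label{eq:local}
\big|\langle A(\Theta),B(\omega,v)\rangle-P(v-\Theta\omega)\big|\le\eta\qquad\text{on }\cT\times\cQ .
\end{equation}
Then $\eta\ge cK^{-288/(nJ)}$, where $c>0$ depends only on $J$ and $L_0$.
\end{proposition}
\begin{proof}Deferred to Appendix \ref{app:lower}.\end{proof}

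The idea is to write $B=D^2+R$, with $D$ smooth and $R$ small and positive semidefinite. Near a zero of $P_0$, the contribution of $D^2$ is almost a sum of squares, so the contribution of $R$ must make up the difference. To do so, it must vary on a short scale. The product form of $Z$ and Lemma \ref{lem:fourier} rule this out unless $K$ is large. The resulting exponent $nJ/288$ grows faster than the number $3n$ of coordinates used. We can therefore spend only $o(m)$ coordinates on this step.

\subsection{From Arbitrary Lifts to Smooth Factorizations}
\begin{proposition}\label{pro:reduce}
Let $m>6n+10$ and $0<\epsilon\le1$. Suppose that \eqref{eq:hard} has an $\epsilon$-lift of size $N$, and that
\[
\eta:=3\cdot6^4\,\epsilon\,N^{4/(m-6n-10)}\le1 .
\]
Then there are $A$ and $B$ that satisfy the hypotheses of Proposition \ref{pro:local} with this $\eta$, with $K\le N$, and with $L_0$ depending only on $m$ and $J$.
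\end{proposition}
\begin{proof}Deferred to Appendix \ref{app:lower}.\end{proof}

The objective \eqref{eq:hard} is constant on each plane $u-Uw=\text{const}$. We may therefore average $\p(\y)$ over these planes without increasing the error. For a typical $U$, the average is smooth on a scale $\rho\approx N^{-1/m}$, even if $\p(\y)$ is discontinuous. The UL variable then places a copy of $P$ of height $\rho^4$ on exactly this scale. This is where the exponent $m/4$ comes from.

The two theorems also have a consequence that makes no reference to bilevel optimization.

\begin{corollary}\label{cor:body}
Let $\mathcal M_m$ be the convex hull of $\{(\y^\alpha)_{|\alpha|\le4}:\y\in[-1,1]^m\}$. Let $N_m(\epsilon)$ be the least size of a set $\mathcal K\cap\mathcal L$ that has an affine image within Hausdorff distance $\epsilon$ of $\mathcal M_m$. There is an absolute constant $C_0$ such that, for all sufficiently large $m$ and all $\epsilon\in(0,1]$,
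\[
c\,\epsilon^{-m/4+C_0m^{8/9}}\le N_m(\epsilon)\le C\epsilon^{-m/4}.
\]
\end{corollary}
\begin{proof}Deferred to Appendix \ref{app:lower}.\end{proof}

\section{Conclusion}
For $C^4$ objectives on a cube, the $O(\epsilon^{-m})$ variables of the discretization approach can be reduced to $O(\epsilon^{-m/4})$. As $m$ grows, no linear or semidefinite lift improves the coefficient $1/4$, even for quartics. Two questions remain open. The first is the exact exponent for small $m$. The second is the exponent when size is measured by the total matrix order $\sum_jk_j$ instead of the number of variables. For that measure, our results place the exponent between $(1/8-o(1))m$ and $m/4$.

\appendix
\section{Proofs}
\subsection{Proofs of Section \ref{sec:upper}}\label{app:upper}

\begin{lemma}[cf.\ {\cite[Section 10]{ZhaoGan}}]\label{lem:moments}
Let $\ell$ be a linear functional on the polynomials of degree at most four in $v\in\R^m$. Suppose that $\ell$ is nonnegative on squares, $\ell(1)=1$ and $\ell(\|v\|^4)\le1$. Then there is a random vector $X$ with $\E\|X\|^4\le C$ and $\E q(X)=\ell(q)$ whenever $\deg q\le3$.
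\end{lemma}
\begin{proof}
Since $\|v\|^4=\sum_{i,j}(v_iv_j)^2$, the Cauchy--Schwarz inequality for $\ell$ shows that all its moments are at most one in absolute value. After a bounded translation and a rotation, we may assume that $\ell(v)=0$, that $\ell(vv^\top)=\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_m^2)$, and that all moments are bounded by $C$. Cauchy--Schwarz then gives
\[
|\ell(v_iv_jv_l)|\le C\min(\sigma_i,\sigma_j,\sigma_l).
\]
We use the polarization identity
\[
48\,a_ia_ja_l=\sum_{\varepsilon\in\{\pm1\}^3}\varepsilon_1\varepsilon_2\varepsilon_3(\varepsilon_1a_i+\varepsilon_2a_j+\varepsilon_3a_l)^3 .
\]
It yields $\ell((a^\top v)^3)=\sum_\iota t_\iota(a^\top u_\iota)^3$ for all $a\in\R^m$. Here $\iota=(i,j,l,\varepsilon)$ takes $8m^3$ values, $u_\iota=\varepsilon_1e_i+\varepsilon_2e_j+\varepsilon_3e_l$, and $t_\iota=\varepsilon_1\varepsilon_2\varepsilon_3\,\ell(v_iv_jv_l)/48$.

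Put $s_\iota=\min(\sigma_i,\sigma_j,\sigma_l)/\sqrt{72m^3}$, so that $|t_\iota|\le Cs_\iota$. Each term satisfies $s_\iota^2(a^\top u_\iota)^2\le9\,a^\top\Sigma a/(72m^3)$. Hence
\[
\Sigma':=\Sigma-\sum_\iota s_\iota^2u_\iota u_\iota^\top\succeq0 .
\]
If $s_\iota=0$, let $X_\iota=0$. Otherwise the equation $x^2=(t_\iota/s_\iota^2)x+s_\iota^2$ has two roots of opposite signs, and we let $X_\iota$ be the centered random variable supported on them. The equation gives
\[
\E X_\iota^2=s_\iota^2,\qquad\E X_\iota^3=t_\iota,\qquad\E X_\iota^4=t_\iota^2/s_\iota^2+s_\iota^4\le C .
\]
Take the $X_\iota$ independent, and let $X$ be the sum of $\sum_\iota X_\iota u_\iota$ and an independent centered Gaussian vector with covariance $\Sigma'$. Second and third moments of independent centered vectors add. Thus $X$ has the required moments.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{pro:lift}}]
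The fourth derivatives of $\varphi\circ\cos$ are bounded by $CL$ on all of $\R^m$. Therefore
\begin{equation}\label{eq:taylor}
|\varphi(\cos(\theta^{(i)}+\delta v))-T_i\varphi(v)|\le CL\delta^4\|v\|^4\qquad\text{for all }v\in\R^m .
\end{equation}
\textbf{(a)} Write $\y=\cos(\theta^{(i)}+\delta v)$ with $\|v\|\le1$. Let $\ell_i$ be evaluation at $v$, set the other functionals to zero, and apply \eqref{eq:taylor}.

\noindent\textbf{(b)} If $\ell_i(1)=0$, then $\ell_i(\|v\|^4)=0$, and Cauchy--Schwarz gives $\ell_i=0$. Choose the index $i$ with probability $\ell_i(1)$. Draw $X$ from Lemma \ref{lem:moments} applied to $\ell_i/\ell_i(1)$, and set $Y_\p=\cos(\theta^{(i)}+\delta X)$. The expectation of $T_i\varphi(X)$ over $i$ and $X$ equals $c[\varphi](\p)$. The claim follows from \eqref{eq:taylor} and $\E\|X\|^4\le C$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
Choose $\delta$ so that $CL\delta^4=\epsilon$, where $C\ge1$ is the constant of Proposition \ref{pro:lift}. Part (a) of that proposition is condition (a) of Definition \ref{def:lift}. Part (b) gives $c_\x(\p)\ge\E g(\x,Y_\p)-\epsilon\ge V(\x)-\epsilon$, which is condition (b). In each of the two comparisons of penalty objectives, the terms $f$, $g$ and $V$ each change by at most $\epsilon$.
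\end{proof}

\subsection{Proofs of Section \ref{sec:lower}}\label{app:lower}
The following standard estimate is used twice.

\begin{lemma}\label{lem:plancherel}
Let $\Xi$ be an $r\times l$ matrix with independent entries uniform on $[-\beta,\beta]$. For all $\psi\in L^2([-1,1]^l)$ and $\xi\in\R^r$,
\[
\E\,\Big|\int\psi(w)e^{i\xi^\top\Xi w}\,dw\Big|^2\le C(r,l,\beta)\,(1+\|\xi\|)^{-l}\,\|\psi\|_{L^2}^2 .
\]
\end{lemma}
\begin{proof}
For $\|\xi\|\le1$, use Cauchy--Schwarz. Otherwise, note that $\Xi^\top\xi$ has $l$ independent coordinates, each with density at most $(2\beta\|\xi\|_\infty)^{-1}$. Bound the expectation by the corresponding multiple of an integral over $\R^l$, and apply Plancherel's theorem.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:quartic}}]
Define unit vectors in $\R^\nu$ by
\[
\alpha(a,S)=\frac{\big(a,\,S,\,\sqrt{\nu-\|a\|^2-\|S\|_F^2}\big)}{\sqrt\nu},\qquad
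\beta(t)=\frac{\big(1,\,t,\,\sqrt{\nu-1-\|t\|^2},\,0,\dots,0\big)}{\sqrt\nu}.
\]
The radicands are at least one on the given boxes, so both maps are smooth. There is a bilinear map $\Gamma:\R^\nu\times\R^\nu\to\R^4$ with $\Gamma(\alpha(a,S),\beta(t))=a+St/(2J)$. The polynomial $P_0\circ\Gamma$ is homogeneous of degree four in each argument. Hence there is a bilinear form $\Omega$ with
\[
\Omega(\alpha^{\otimes4},\beta^{\otimes4})=P_0(\Gamma(\alpha,\beta))\ge0\qquad\text{for all }\alpha,\beta\in\R^\nu .
\]
Write $z\in\R^n$ as $(\boldsymbol\alpha,\boldsymbol\beta)$, where $\boldsymbol\alpha=(\alpha_1,\alpha_2,\alpha_4)$ with $\alpha_j\in(\R^\nu)^{\otimes j}$, and likewise for $\boldsymbol\beta$. Put
\begin{align*}
\psi(\boldsymbol\alpha)&=\alpha_1^{\otimes4}-(\alpha_2-\alpha_1^{\otimes2})^{\otimes2},\\
W(\boldsymbol\alpha)&=\|\alpha_2-\alpha_1^{\otimes2}\|^2+\|\alpha_4-\alpha_2^{\otimes2}\|^2+(\|\alpha_4\|^2-1)^2 ,
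\end{align*}
with Euclidean norms on tensors. The terms of degree four in $\psi$ cancel, so $\psi$ is cubic. Consequently
\begin{align*}
P_1(z)&:=\Omega(\psi(\boldsymbol\alpha),\beta_4)+\Omega(\alpha_4,\psi(\boldsymbol\beta))-\Omega(\alpha_4,\beta_4)\\
&\;=\Omega(\psi(\boldsymbol\alpha),\psi(\boldsymbol\beta))-\Omega(\psi(\boldsymbol\alpha)-\alpha_4,\ \psi(\boldsymbol\beta)-\beta_4)
\end{align*}
has degree at most four.

We claim that $P_1\ge-\Lambda\big(W(\boldsymbol\alpha)+W(\boldsymbol\beta)\big)$ for all large $\Lambda$. The quartic part of $W$ is $\|\alpha_1\|^4+\|\alpha_2\|^4+\|\alpha_4\|^4$, which is positive definite. This proves the claim outside a fixed ball. Inside that ball,
\[
\|\psi(\boldsymbol\alpha)-\alpha_1^{\otimes4}\|\le W(\boldsymbol\alpha),\qquad\|\psi(\boldsymbol\alpha)-\alpha_4\|\le C\sqrt{W(\boldsymbol\alpha)},
\]
and the same holds for $\boldsymbol\beta$. The second formula for $P_1$ then gives
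\[
P_1\ge\Omega(\alpha_1^{\otimes4},\beta_1^{\otimes4})-C\big(W(\boldsymbol\alpha)+W(\boldsymbol\beta)\big),
\]
and the claim follows.

Take $P=P_1+\Lambda(W(\boldsymbol\alpha)+W(\boldsymbol\beta))$ with $\Lambda$ large. Let $Z_1=(\alpha,\alpha^{\otimes2},\alpha^{\otimes4})$ with $\alpha=\alpha(a,S)$, and let $Z_2=(\beta,\beta^{\otimes2},\beta^{\otimes4})$ with $\beta=\beta(t)$. At these points $W$ vanishes, and $P=\Omega(\alpha^{\otimes4},\beta^{\otimes4})=P_0(a+St/(2J))$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:fourier}}]
The function $\Phi$ is continuous, and convolution with a probability density does not increase $\|\widehat q\|_\infty$. We may therefore assume that $q$ is a smooth function supported in $[-2,2]^n$. Let $\bar A=\E A(\Theta)$. Almost surely, the range of $A(\Theta)$ lies in that of $\bar A$. After compressing all matrices to this range, we may assume that $\bar A$ is invertible. Put
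\[
\widetilde A(\Theta)=\bar A^{-1/4}A(\Theta)\bar A^{-1/4},\qquad\widetilde R=\bar A^{1/4}R\bar A^{1/4}.
\]
The inequality $\tr(X^2)\le\|X\|_F^2$, together with $A^2\preceq A$, gives
\begin{equation}\label{eq:weighted}
\|\widetilde R\|_F^2\le\|\bar A^{1/2}R\|_F^2\le1,\qquad
\E\|\widetilde A\|_F^2\le\E\tr(\bar A^{-1}A^2)\le\E\tr(\bar A^{-1}A)\le K .
\end{equation}
The substitution $v=\Theta\omega+z$ yields
\[
\int\Phi\,dq=\int_{\cQ}\tr\Big(\widetilde R(\omega,v)\;\E_\Theta\big[\widetilde A(\Theta)\,q(v-\Theta\omega)\big]\Big)\chi(\omega)\,d\omega\,dv .
\]
Let $\Theta'$ be an independent copy of $\Theta$. Put $\Psi=\Theta-\Theta'$ and $G=\langle\widetilde A(\Theta),\widetilde A(\Theta')\rangle$, and note that $G\ge0$. We apply Cauchy--Schwarz, expand the squared Frobenius norm, and use Plancherel's theorem in $v$. This gives
\begin{equation}\label{eq:pair}
\Big|\int\Phi\,dq\Big|^2\le C\,\E\Big[G\int_{\R^n}|\widehat q(\xi)|^2\,|\widehat\chi(\Psi^\top\xi)|\,d\xi\Big]
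\le C\|\widehat q\|_\infty^2\,\E\big[G\det(\Psi\Psi^\top)^{-1/2}\big].
\end{equation}
The last step uses $|\widehat\chi(y)|\le C(1+\|y\|)^{-n-1}$ and the substitution $\xi\mapsto(\Psi\Psi^\top)^{1/2}\xi$.

The number $\det(\Psi\Psi^\top)^{1/2}$ is the product of the distances from each row of $\Psi$ to the span of the preceding rows. These spans have codimension at least $n+1$ in $\R^{2n}$. The rows are independent, with bounded densities and bounded supports. Conditionally on the preceding rows, each distance therefore has a uniformly bounded moment of order $-n$. It follows that $\E\det(\Psi\Psi^\top)^{-n/2}\le C$.

We also have $\E G=\tr\bar A\le1$, and \eqref{eq:weighted} gives $\E G^2\le(\E\|\widetilde A\|_F^2)^2\le K^2$. By H\"older's inequality,
\[
\E\big[G\det(\Psi\Psi^\top)^{-1/2}\big]\le(\E G)^{1-2/n}\,(\E G^2)^{1/n}\,\big(\E\det(\Psi\Psi^\top)^{-n/2}\big)^{1/n}\le CK^{2/n}.
\]
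Substituting this in \eqref{eq:pair} proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{pro:local}}]
In this proof, constants depend only on $J$ and $L_0$. Let $\mu\in(0,1/2]$, and set
\[
\tau=\mu K^{-18/(nJ)},\qquad\delta=\mu\tau^4 .
\]
We assume that $\eta\le(\mu\delta)^4$ and derive a contradiction when $\mu$ is a small enough constant. Since $(\mu\delta)^4=\mu^{24}K^{-288/(nJ)}$, this proves the proposition.

\smallskip\noindent\textbf{Step 1: Splitting $B$.} Put
\[
D=B(B+\tau I)^{-1/2},\qquad R=B-D^2=\tau B(B+\tau I)^{-1}.
\]
Then $D$ is symmetric and $0\preceq R\preceq\tau I$. We have
\[
(B+\tau I)^{-1/2}=\frac1\pi\int_0^\infty(B+(\tau+y)I)^{-1}\,y^{-1/2}\,dy .
\]
Each derivative of the resolvent of order at most three has norm at most $C\sum_{i=1}^4(\tau+y)^{-i}$. Hence the derivatives of $D$ of order at most three have norm at most $C\tau^{-4}$.

Draw $\Theta$ and $\omega$ as in Lemma \ref{lem:fourier}. Independently, draw $S$ and $t$ uniformly from their boxes. For $\zeta\in[-1/2,1/2]^4$, define
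\begin{gather*}
b(\zeta)=\Big(\omega,\ \Theta\omega+Z\big(\zeta-St/(2J),S,t\big)\Big)\in\cQ,\\
h(\zeta)=A(\Theta)^{1/2}D(b(\zeta)),\qquad E(\zeta)=\E\langle A(\Theta),R(b(\zeta))\rangle\ge0 .
\end{gather*}
Lemma \ref{lem:quartic} and \eqref{eq:local} give
\begin{equation}\label{eq:split}
\big|\,\E\|h(\zeta)\|_F^2+E(\zeta)-P_0(\zeta)\big|\le(\mu\delta)^4 .
\end{equation}

\smallskip\noindent\textbf{Step 2: The remainder is smooth.} Define $\Phi$ by \eqref{eq:Phi} with the present $A$ and $R$. Extend $E$ to $\R^4$ by
\[
E(\zeta)=\E_{S,t}\,\Phi\big(Z(\zeta-St/(2J),S,t)\big),
\]
where the integrand is taken to be zero if $\zeta-St/(2J)\notin[-1,1]^4$. Then $\widehat E(\lambda)=\int\Phi\,dq_\lambda$, where the measure $q_\lambda$ on $[-1,1]^n$ is defined by
\[
\int\varphi\,dq_\lambda=\E_{S,t}\int_{[-1,1]^4}e^{-i\lambda^\top(a+St/(2J))}\,\varphi(Z(a,S,t))\,da .
\]
For $\xi=(\xi_1,\xi_2)$, the product form of $Z$ and Lemma \ref{lem:plancherel} give
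\[
|\widehat{q_\lambda}(\xi)|\le C\,\E_S\Big|\int_{[-1,1]^J}e^{-i\xi_2^\top Z_2(t)}\,e^{-i\lambda^\top St/(2J)}\,dt\Big|\le C(1+\|\lambda\|)^{-J/2}.
\]
This bound is uniform in $\xi$, because the first exponential has modulus one. We now apply Lemma \ref{lem:fourier} to $A/L_0$ and $R/\tau$. Combined with the trivial bound $|\Phi|\le L_0\tau$, it yields
\[
|\widehat E(\lambda)|\le C\tau\min\big\{1,\ K^{1/n}(1+\|\lambda\|)^{-J/2}\big\}\le C\mu(1+\|\lambda\|)^{-9}.
\]
Here we used $\min\{1,y\}\le y^{18/J}$, which holds because $J\ge18$. The function $E$ is continuous on $[-1/2,1/2]^4$. By Fourier inversion on $\R^4$, it is of class $C^4$ there, and its fourth derivatives are bounded by $C\mu$.

\smallskip\noindent\textbf{Step 3: The remainder is negligible.} Let $E_3$ be the cubic Taylor polynomial of $E$ at $0$, so that $|E-E_3|\le C\mu\|\zeta\|^4$. By \eqref{eq:split}, we have $0\le E\le C(\mu\delta)^4$ on the ball $\|\zeta\|\le\mu\delta$. Hence $|E_3|\le C(\mu\delta)^4$ on that ball. Enlarging the radius by the factor $1/\mu$ increases the supremum of a cubic by a factor of at most $C\mu^{-3}$. Therefore
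\begin{equation}\label{eq:Esmall}
0\le E(\zeta)\le C\mu\delta^4\qquad\text{for }\|\zeta\|\le\delta .
\end{equation}

\smallskip\noindent\textbf{Step 4: A sum of squares close to $P_0$.} Let $h_2$ be the quadratic Taylor polynomial of $h$ at $0$. The derivatives of $b(\zeta)$ up to order three are uniformly bounded, and $\|A^{1/2}X\|_F\le\sqrt{L_0}\,\|X\|$ for every matrix $X$. For $\|\zeta\|\le\delta$, Step 1 thus gives
\[
\|h(\zeta)-h_2(\zeta)\|_F\le C\tau^{-4}\delta^3=C\mu\delta^2 .
\]
On the same ball, \eqref{eq:split} gives $\E\|h\|_F^2\le C\delta^4$. By Cauchy--Schwarz,
\[
\big|\E\|h_2\|_F^2-\E\|h\|_F^2\big|\le C\mu\delta^4 .
\]
Combining this with \eqref{eq:split}, \eqref{eq:Esmall} and the homogeneity of $P_0$, we obtain
\[
\sup_{\|\zeta\|\le1}\Big|\delta^{-4}\,\E\|h_2(\delta\zeta)\|_F^2-P_0(\zeta)\Big|\le C\mu .
\]
The polynomial $\delta^{-4}\E\|h_2(\delta\zeta)\|_F^2$ has a positive semidefinite Gram matrix, so it is a sum of squares of polynomials of degree at most two. Such sums form a closed cone, and this cone does not contain $P_0$. The supremum is therefore bounded below by an absolute positive constant. This is a contradiction for small $\mu$.
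\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{pro:reduce}}]
\textbf{Step 1: Factorization.} This step is the usual duality argument \cite{GPT}. Replace $\mathcal K$ by its smallest face that contains $\cP$. This face is a product of semidefinite cones of no larger orders, and $\cP$ meets its relative interior. Since $\widehat V(\x)$ is finite, strong conic duality provides a block-diagonal matrix $A(\x)\succeq0$ with
\[
c_\x(\p)-\widehat V(\x)=\langle A(\x),\p\rangle\qquad\text{for all }\p\in\cP .
\]
Put $B(\y)=\p(\y)$. Since $V\equiv0$, the function $\langle A(\x),B(\y)\rangle$ is within $2\epsilon$ of $g$. Partition $\cX$ and $\cY$ into finitely many small boxes of positive volume, and freeze $A$ and $B$ at one point of each box. By uniform continuity of $g$, we obtain piecewise constant maps that satisfy
\begin{equation}\label{eq:factor}
\Big|\sum_jg_j(\x,\y)-g(\x,\y)\Big|\le3\epsilon,\qquad g_j(\x,\y):=\langle A_j(\x),B_j(\y)\rangle\ge0 .
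\end{equation}
Here $A_j$ and $B_j$ are the blocks, and their orders satisfy $\sum_jk_j\le N$ and $\sum_jk_j^2\le2N$.

\smallskip\noindent\textbf{Step 2: Rescaling the blocks.} Compress block $j$ to the range of $\int_\cY B_j$, and discard it if this range is zero. This does not change $g_j$. If no block survives, then $g\le3\epsilon$. In that case, taking $\rho=1/6$ shows that zero matrices satisfy \eqref{eq:local}, and we are done.

For each remaining block, minimize $\int_\cY\langle X,B_j(\y)\rangle^2\,d\y$ over $X\succ0$ with $\det X=1$. A minimizer exists because $\int_\cY B_j\succ0$. The Lagrange condition says that $\int_\cY\langle X,B_j\rangle B_j$ is a multiple of $X^{-1}$. Replace $B_j$ by $X^{1/2}B_jX^{1/2}$ and $A_j$ by $X^{-1/2}A_jX^{-1/2}$, and then multiply them by reciprocal scalars. We obtain
\[
\int_\cY(\tr B_j)^2\,d\y=1,\qquad\int_\cY(\tr B_j)\,B_j\,d\y=I/k_j .
\]
In particular $\int_\cY\|B_j\|_F^2\le1$. For every $\x$,
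\begin{equation}\label{eq:traces}
\tr A_j(\x)=k_j\int_\cY(\tr B_j(\y))\,g_j(\x,\y)\,d\y\le k_j\|g_j(\x,\cdot)\|_{L^2}.
\end{equation}
Since the $g_j$ are nonnegative, \eqref{eq:factor} also gives
\begin{equation}\label{eq:energy}
\sum_j\|g_j(\x,\cdot)\|_{L^2}^2\le\Big\|\sum_jg_j(\x,\cdot)\Big\|_{L^2}^2\le C .
\end{equation}

\smallskip\noindent\textbf{Step 3: Averaging over planes.} Extend $B$ by zero outside $\cY$, and define
\[
B^U(u)=2^{-d}\int_{[-1,1]^d}B(w,u+Uw)\,dw,\qquad u\in\R^{3n}.
\]
If $\widehat B_j(w,\xi)$ denotes the Fourier transform of $B_j$ in its second argument, then
\[
\widehat{B_j^U}(\xi)=2^{-d}\int_{[-1,1]^d}\widehat B_j(w,\xi)\,e^{i\xi^\top Uw}\,dw .
\]
Let $U$ be uniform on its box. We apply Lemma \ref{lem:plancherel} to each matrix entry, and then Plancherel's theorem in $\xi$. This gives
\[
\E_U\int(1+\|\xi\|)^d\,\|\widehat{B_j^U}(\xi)\|_F^2\,d\xi\le C\int_\cY\|B_j\|_F^2\le C .
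\]
Let $s$ be the largest integer with $2s<d-3n$. Then $2s-8\ge m-6n-10>0$. Put
\[
e_j(U)=\int(1+\|\xi\|)^s\,\|\widehat{B_j^U}(\xi)\|_F\,d\xi>0 .
\]
The function $(1+\|\xi\|)^{2s-d}$ is integrable on $\R^{3n}$, so Cauchy--Schwarz gives $\E_Ue_j(U)^2\le C$. We can therefore fix one $U$ with $\sum_jk_j^2e_j^2\le CN$. By \eqref{eq:traces}, \eqref{eq:energy} and Cauchy--Schwarz,
\begin{equation}\label{eq:sqrtN}
\sum_je_j\tr A_j(\x)\le C\sqrt N\qquad\text{for every }\x .
\end{equation}
By Fourier inversion, $B_j^U$ agrees almost everywhere with a $C^s$ function whose derivatives of order $s$ have norm at most $e_j$. From now on we use this representative, which is again positive semidefinite.

\smallskip\noindent\textbf{Step 4: Localization.} Set $\rho=\frac16N^{-1/(2s-8)}$ and $\x_\Theta=(U,\Theta,\rho)$. Let $b=(\omega,v)\in\cQ$ and $w\in[-1,1]^d$. The point $(w,\rho b+Uw)$ lies in $\cY$, and $g(\x_\Theta,\cdot)$ equals $\rho^4P(v-\Theta\omega)$ there. Averaging \eqref{eq:factor} over $w$ gives
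\begin{equation}\label{eq:averaged}
\big|\langle A(\x_\Theta),B^U(\rho b)\rangle-\rho^4P(v-\Theta\omega)\big|\le3\epsilon .
\end{equation}
This holds for almost every $b\in\cQ$, and hence for all $b\in\cQ$ by continuity. Define
\[
M=\rho^s\bigoplus_je_jI_{k_j},\qquad H=M+\int_\cQ B^U(\rho b)\,db\succ0,
\]
and
\[
A'(\Theta)=\rho^{-4}H^{1/2}A(\x_\Theta)H^{1/2},\qquad B'(b)=H^{-1/2}B^U(\rho b)H^{-1/2}.
\]
These matrices have order $K=\sum_jk_j\le N$. By \eqref{eq:averaged}, they satisfy \eqref{eq:local} with error $3\epsilon\rho^{-4}\le\eta$. By \eqref{eq:sqrtN} and \eqref{eq:averaged},
\[
\tr A'(\Theta)=\rho^{-4}\langle A(\x_\Theta),H\rangle\le C\rho^{s-4}\sqrt N+C(1+\eta)\le C .
\]

It remains to bound the derivatives of $B'$. Every $\varphi\in C^s(\cQ)$ satisfies
\[
\|\varphi\|_{C^3(\cQ)}\le C\Big(\int_\cQ|\varphi|+\max_{|\alpha|=s}\sup_\cQ|\partial^\alpha\varphi|\Big).
\]
This follows by subtracting the Taylor polynomial of degree $s-1$ and using the equivalence of norms on polynomials of that degree. For a unit vector $y$, apply it to the nonnegative function $\varphi(b)=y^\top B'(b)y$. Its integral is $y^\top H^{-1/2}(H-M)H^{-1/2}y\le1$. Its derivatives of order $s$ are bounded in absolute value by $y^\top H^{-1/2}MH^{-1/2}y\le1$. Hence all derivatives of $B'$ of orders zero to three have operator norm at most $C$. The pair $A',B'$ has the required properties.
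\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
Take the instance \eqref{eq:hard} and an $\epsilon$-lift of size $N$, and define $\eta$ as in Proposition \ref{pro:reduce}. If $\eta\le1$, Propositions \ref{pro:reduce} and \ref{pro:local} give $\eta\ge cN^{-288/(nJ)}$. If $\eta>1$, the same inequality holds trivially. In both cases $\epsilon\ge cN^{-1/\kappa}$, which is the first claim.

For $J=\lfloor m^{2/9}\rfloor$, equation \eqref{eq:params} shows that $n$ is of order $m^{8/9}$ and $nJ$ is of order $m^{10/9}$. Thus $J\ge18$ and $m>6n+10$ for large $m$, and
\[
\frac m4\ge\kappa\ge\frac{m-6n-10}{4}\Big(1-\frac{72m}{nJ}\Big)=\frac m4-O(m^{8/9}).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:body}}]
Apply Proposition \ref{pro:lift} to the monomials $\y^\alpha$ with $|\alpha|\le4$. The image of $\cP_\delta$ under $\p\mapsto(c[\y^\alpha](\p))_\alpha$ is convex and lies within Hausdorff distance $C\delta^4$ of $\mathcal M_m$. This gives the upper bound.

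For the lower bound, suppose that an affine image $\pi(\cP)$ is within Hausdorff distance $\epsilon$ of $\mathcal M_m$. Write \eqref{eq:hard} as $\sum_{|\alpha|\le4}g_\alpha(\x)\y^\alpha$. Its coefficients are bounded on $\cX$. Set $c_\x(\p)=\sum_\alpha g_\alpha(\x)\pi_\alpha(\p)$, and choose $\p(\y)$ so that $\pi(\p(\y))$ is within $2\epsilon$ of $(\y^\alpha)_\alpha$. This is a $C\epsilon$-lift, so Theorem \ref{thm:lower} applies when $C\epsilon\le1$. For the remaining values of $\epsilon$, the bound holds after decreasing $c$.
\end{proof}

\end{document}
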